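# A $k$th-root law for the worst-case stability of $k$-shot system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy is lost when random experiments replace a well-chosen one? Consider a system with $N$ unknown coefficients whose normalized recovery map is linear in the input, and suppose that some unit input gives a smallest singular value of at least $\delta$. We prove that, in the worst case, $k$ standard Gaussian inputs give a smallest singular value with geometric mean $\delta^d$, up to factors depending only on $N$ and $k$. Here $d$ is the largest integer with $\binom{d+k-1}{k}\le N$, so $d\sim(k!N)^{1/k}$ for fixed $k$. For fixed small $\delta$, order $\log N$ Gaussian inputs are necessary and sufficient for a worst-case bound polynomial in $N$. The upper bound extends to analytic systems on separable Banach spaces, with Gaussian inputs conditioned on a bounded symmetric convex set. The exponent then acquires a factor depending on the relative width of analyticity and the probability of a good input. We also construct systems with noisy outputs on which adaptive design improves the exponent by at most a constant factor.

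**Keywords:** system identification | conditioning | matrix recovery | experimental design | lower bounds

---

When is a random experiment as good as a designed one? For exact data, Boullé, Halikias, Otto, and Townsend [1, 2] proved a zero-one law: if some input determines the coefficients of a linearly parameterized analytic system, then a nondegenerate Gaussian input does so almost surely. They suggest combining experiments to improve conditioning, and list stability under noise and adaptive design as open directions [1]. This paper determines how much of the quality of one good input is inherited by $k$ random inputs.

Most results on few experiments concern uniqueness, as for analytic differential equations [3] and structured matrices [4]. Alberti, Sanna, and Santacesaria [5] obtain almost sure Lipschitz stability, even for nonlinear parameterizations, but leave the law of the Lipschitz constant open. The closest quantitative work is that of Chiu and Demanet [6]. They show that random probing is well conditioned when the basis matrices have a well-conditioned Gram matrix and enough numerical rank for the number of probes. Minimum-eigenvalue inequalities [7, 8] and finite-sample bounds for analytic dynamics [9] take effect once the sample is large enough. We keep only a quantitative form of the hypothesis of the zero-one law, and we allow any number of experiments.

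For one experiment, the answer follows from classical ideas. A determinant estimate like the one behind Elsner's eigenvalue bound [10] limits the loss of digits to a factor $N$, and a Jordan block attains it. Our contribution is the law for $k\ge2$. A second experiment reduces the factor to about $\sqrt{2N}$, a third to about $(6N)^{1/3}$, and examples show that each exponent is optimal.

## Results

As in [1], the system is

$$\sum_{i=1}^N c_i^*\,\mathcal D_i(u,f)=\mathcal D_0(u,f),\tag{1}$$

with known analytic terms $\mathcal D_i$ and an analytic solution map $u=\mathcal G(f)$. We take the residual space $\mathcal V$ to be a real Hilbert space, which covers residuals tested against finitely many functionals. The recovery map is $L(f)a=\sum_i a_i\mathcal D_i(\mathcal G(f),f)$, and we set

$$\sigma(f_1,\dots,f_k)=\min_{|a|=1}\Big(\sum_{j=1}^k\|L(f_j)a\|^2\Big)^{1/2}.$$

Least squares amplifies errors in the right-hand side of (1) by up to $1/\sigma$, so $\log(1/\sigma)$ measures the digits lost. The zero-one law decides whether $\sigma>0$. The worst-case size of $\sigma$ is governed by

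$$d=d(N,k)=\max\Big\{\ell\ge1:\binom{\ell+k-1}{k}\le N\Big\}.$$

We begin with maps that are linear in the input. Let $\mathcal C(N,\delta)$ consist of all $L$ that are linear in $f\in\mathbb R^n$, for any $n$, and satisfy

$$\sum_{i=1}^n\|L(e_i)a\|^2\le|a|^2\ \text{ for all }a,\qquad \sigma(f_0)\ge\delta\ \text{ for some unit vector }f_0.\tag{2}$$

For a matrix family $A(a)=\sum_i a_iA_i$ we have $L(f)a=A(a)f$, and the first condition is the normalization $\|A(a)\|_F\le|a|$. With independent standard Gaussian inputs, define the worst-case loss

$$\Delta(N,k,\delta)=\sup_{L\in\mathcal C(N,\delta)}\mathbb E\log\frac1{\sigma(f_1,\dots,f_k)}.$$

**Theorem 1 ($k$th-root law).** *Let $N,k\ge1$, $0<\delta\le1/2$, and $d=d(N,k)$.*

*i) $\Delta(N,k,\delta)=d\log(1/\delta)+O_{N,k}(1)$.*

*ii) Uniformly in all parameters,*
$$d\log\frac1{4\delta\sqrt{k+1}}\ \le\ \Delta(N,k,\delta)\ \le\ (d+1)\log\frac2\delta+\frac32\log(N+1).$$

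*iii) Fix $\delta<1/6$ and let $k=k(N)$. Then $\Delta(N,k,\delta)=O(\log N)$ as $N\to\infty$, in the sense of an upper bound, if and only if $\liminf k/\log N>0$.*

For $N=1000$, the exponents for one, two, three, and four experiments are $1000$, $44$, $17$, and $10$. The upper bound in ii) rests on an inequality for sums of a few random matrices.

**Lemma 1 (From determinants to the smallest eigenvalue).** *Let $G_1,\dots,G_k$ be independent random positive semidefinite $N\times N$ matrices with $\mathbb EG_j\preceq I$, and let $0<\rho\le1$. Suppose that*
$$\mathbb E\log\det(Q^\top G_jQ)\ge m\log\rho$$
*for every $j$, every $m\le N$, and every $N\times m$ matrix $Q$ with orthonormal columns. Then*
$$\mathbb E\log\lambda_{\min}(G_1+\dots+G_k)\ge(d(N,k)+1)\log\rho-3\log(N+1).$$

The proof follows a regularized log-determinant as the number of summands and the scale of regularization vary. This quantity satisfies Pascal's recurrence as an inequality, which produces the binomial coefficient. The exact exponent in i) comes from a separate count of polynomials. The lower bounds use a Jordan block in several variables.

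Since Lemma 1 involves only determinants, it also applies to nonlinear systems. Let $\gamma$ be a centered Gaussian measure on a separable Banach space $\mathcal F$. Let $K$ be a closed symmetric convex subset of the ball of radius $R$, with $\gamma(K)\ge1/2$.

**Theorem 2 (Analytic systems).** *Suppose that $L$ extends holomorphically, with $\|L\|\le1$, to*
$$\Omega=\{f+h+ih':f\in2K,\ \|h\|<r,\ \|h'\|<r\}.$$
*Suppose also that $\gamma\{f\in K:\sigma(f)\ge\delta\}\ge p$, where $\delta,p>0$. Then independent inputs drawn from $\gamma$ conditioned on $K$ satisfy*
$$\mathbb E\log\frac1{\sigma(f_1,\dots,f_k)}\le C\log\frac ep\;d(N,k)\log\frac1\delta+\frac32\log(N+1),$$
*where $C$ depends only on $R/r$. For each fixed $k$, the order $N^{1/k}$ is attained by examples in which $\gamma,K,r,p,\delta$ do not depend on $N$.*

A single good input supplies the second hypothesis. If $f_0\in K$ and $\sigma(f_0)\ge2\delta$, Cauchy's estimate lets us take $p=\gamma\{f\in K:\|f-f_0\|\le r\delta\}$. This number is positive when $K$ is a ball and $\gamma$ is nondegenerate.

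When the dictionary involves the response, the good input can depend on the unknown coefficients. One might then hope to locate it adaptively. The next theorem limits that strategy, whatever estimator is used.

**Theorem 3 (Adaptive experiments).** *Let $k,\ell\ge1$, $n=k+1$, and $N=n^2\binom{\ell+k-1}{k}$, so that $\ell\ge d(N,k)/4$. Let $0<\delta\le1/(100n)$. There are a system (1), with input $f\in\mathbb R^n$ and response $u=(x,y)$, and a set $\Theta$ of coefficient vectors of norm at most $10\sqrt N$, with the following properties.*

*i) The terms $\mathcal D_1,\dots,\mathcal D_N$ are linear functions of $(x,f)$. For every $c^*\in\Theta$, we have $L/2\in\mathcal C(N,\delta/2)$, and some unit input produces $y=\delta c^*$.*

*ii) Suppose that $x$ is observed exactly and $y$ with independent $\mathcal N(0,\varepsilon^2I)$ noise, where $\varepsilon\ge(100n\delta)^\ell$. For every randomized procedure that adaptively chooses $k$ inputs in the unit ball and returns $\hat c$, some $c^*\in\Theta$ has $\mathbb P(|\hat c-c^*|\ge1)\ge1/8$.*

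On this system, rescaled Gaussian inputs and least squares succeed at noise level $\delta^{C\ell}$, for an absolute constant $C$. If $\delta\le(100n)^{-2}$, no adaptive procedure does so at noise level $\delta^{\ell/2}$. Adaptivity therefore gains at most a constant factor in the exponent.

## Discussion

The exponent $1/k$ also appears in a standard model. A causal filter on the grid $\{0,\dots,n-1\}^k$ has $N=n^k$ coefficients and response $u_\alpha=\sum_{\beta\le\alpha}c^*_\beta f_{\alpha-\beta}$. Its matrix is multilevel triangular Toeplitz, and an impulse gives $L(f_0)=I$.

**Proposition 1 (Causal filters).** *Fix $k$, and let $f_1,\dots,f_k$ be the truncations to this grid of independent infinite arrays of independent standard Gaussians. Almost surely there are $C,c>0$ such that $\sigma(f_1,\dots,f_k)\le C\exp(-cN^{1/k})$ for all $n$. Conversely, $\mathbb E\log(1/\sigma)\le C_kN^{1/k}\log N$ for $N\ge4$.*

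A full-rank certificate can thus hold almost surely for a problem that is exponentially ill conditioned, although the best experiment is perfectly conditioned. On the other hand, in the linear setting, order $\log N$ random inputs always bring the worst-case exponent down from $N$ to $O(\log N)$.

The upper bounds in Theorem 1 need only $N$ fixed test functionals. Indeed, projecting the residual onto the range of $L(f_0)$ preserves (2).

These are worst-case results, and particular dictionaries can behave much better [6]. Exact exponents are proved for maps linear in the input, while Theorems 2 and 3 are sharp up to constant factors. Noise inside the dictionary terms, partial observation, and nonlinear parameterizations are not treated.

## Materials and Methods

Complete proofs are in the Supporting Information. Following a spectral potential one summand at a time is an established method [7]; the new step in Lemma 1 is the recurrence across scales. The extremal family truncates the Drury–Arveson shift [12], and its approximate null vectors generalize the geometric pseudo-eigenvectors of Toeplitz matrices [11]. Theorem 2 uses a dimension-free Remez-type estimate in the spirit of [13], derived here from reverse hypercontractivity [14, 15]. The rotation argument in Theorem 3 is standard in matrix-vector lower bounds [16].

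---

# Supporting Information

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\alpha|$ for the degree of a multi-index. The definition of $d=d(N,k)$ gives

$$\binom{d+k-1}{k}\le N<\binom{d+k}{k},\qquad\text{hence}\qquad k\Big(\frac{N^{1/k}}e-1\Big)<d\le kN^{1/k}.\tag{S1}$$

## 1. Sums of a few positive semidefinite matrices

We prove Lemma 1. If $k\ge N$, then $d=1$, and discarding summands can only decrease $\lambda_{\min}$. We may therefore assume $k\le N$.

**A. Adding one matrix.** Let $G$ be one of the $G_j$. For fixed $M\succ0$ and $t>0$,

$$\log\det(M+\rho tI)\le\mathbb E\log\det(M+tG)\le\log\det(M+tI).\tag{S2}$$

The upper bound follows from concavity of $\log\det$ and $\mathbb EG\preceq I$.

For the lower bound, let $w_1,\dots,w_N>0$ be the eigenvalues of $tM^{-1}$, with an orthonormal basis of eigenvectors. For $S\subset\{1,\dots,N\}$, let $Q_S$ contain the eigenvectors indexed by $S$, and put $w_S=\prod_{i\in S}w_i$. Expansion in principal minors gives

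$$\det(I+tM^{-1}G)=\sum_Sw_S\det(Q_S^\top GQ_S).$$

The function $(y_S)\mapsto\log\sum_Sw_Se^{y_S}$ is convex and increasing in each variable. By Jensen's inequality and the hypothesis,

$$\mathbb E\log\det(I+tM^{-1}G)\ge\log\sum_Sw_S\rho^{|S|}=\log\det(I+\rho tM^{-1}).$$

This proves (S2).

**B. The recurrence.** Put $M_j=G_1+\dots+G_j$. The hypothesis with $Q=I$ shows that $M_j\succ0$ almost surely. For $s>0$, define

$$\Phi_j(s)=\mathbb E\log\det(I+sM_j^{-1}).$$

The function $M\mapsto\det(I+sM^{-1})$ decreases in the semidefinite order, so

$$0\le\Phi_j(s)\le\Phi_1(s)=\mathbb E\log\det(G_1+sI)-\mathbb E\log\det G_1\le N\log\frac{1+s}\rho.\tag{S3}$$

For $0<t\le1$, we have $M_{j+1}\succeq M_j+tG_{j+1}$. Use the same monotonicity, and then apply both halves of (S2) conditionally on $M_j$:

$$\Phi_{j+1}(s)\le\mathbb E\log\frac{\det(M_j+sI+tG_{j+1})}{\det(M_j+tG_{j+1})}\le\mathbb E\log\frac{\det(M_j+(s+t)I)}{\det(M_j+\rho tI)}.$$

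Equivalently,

$$\Phi_j(s+t)\ge\Phi_{j+1}(s)+\Phi_j(\rho t).\tag{S4}$$

**C. Counting.** Fix $0<\theta<1$, and set

$$q=\theta\rho,\qquad s_{j,i}=\theta^{-1}(1-\theta)^jq^i,\qquad F_{j,i}=\Phi_j(s_{j,i}).$$

Take $s=(1-\theta)s_{j,i}$ and $t=\theta s_{j,i}\le1$ in (S4). Together with (S3), this gives

$$F_{j,i}\ge F_{j+1,i}+F_{j,i+1}\quad(j<k),\qquad F_{1,0}\le N\log(1/q).\tag{S5}$$

Write $\lambda=\lambda_{\min}(M_k)$, and suppose that $\mathbb E\log\lambda<\log s_{k,d+1}$. We claim that

$$F_{j,i}\ge\binom{d+1-i+k-j}{k-j+1}\log\frac1q\qquad(1\le j\le k,\ 0\le i\le d+1).$$

For $j=k$, this follows from $F_{k,i}\ge\mathbb E\log(s_{k,i}/\lambda)$. For $i=d+1$, the right side is zero. The remaining cases follow by backward induction from (S5) and Pascal's identity.

At $(j,i)=(1,0)$, the claim and (S5) give $\binom{d+k}{k}\le N$, contrary to (S1). Hence

$$\mathbb E\log\lambda\ge\log s_{k,d+1}=(d+1)\log\rho+\log\big(\theta^d(1-\theta)^k\big).$$

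Choose $\theta$ to maximize the last term. The maximum of $\theta^d(1-\theta)^k$ is at least its integral over $[0,1]$, which is $\big[(d+k+1)\binom{d+k}{k}\big]^{-1}$.

Finally, $d+k\le N+1$. This is clear for $d=1$, and for $d\ge2$ it follows from $d+k-1\le\binom{d+k-1}{k}\le N$. Thus

$$(d+k+1)\binom{d+k}{k}=(d+k+1)\frac{d+k}{d}\binom{d+k-1}{k}\le(N+2)(N+1)N\le(N+1)^3.\qquad\blacksquare$$

## 2. Systems linear in the input

**A. Logarithms of Gaussian polynomials.** Let $g$ be a standard Gaussian and $z\in\mathbb C$. Then

$$\mathbb E\log|g-z|\ge-\log2,\qquad\mathbb E\log|g-z|\ge\log_+|z|-2.\tag{S6}$$

The first bound holds because $\mathbb P(|g-z|\le t)\le\mathbb P(|g|\le t)$ and $\mathbb E\log|g|=-0.635\ldots$. For the second, combine

$$\log_+|z|\le\log2+\log_+|g-z|+\log_+|g|$$

with $\mathbb E\log_+|g|\le\mathbb E|g|/e<0.3$ and $\mathbb E\log_+(1/|g-z|)\le2/\sqrt{2\pi}<0.8$.

Consider a univariate polynomial $P(t)=b\prod_i(t-z_i)$ of degree at most $d$. Every coefficient $P_l$ has modulus at most $2^d|b|\prod_i\max(1,|z_i|)$. Hence (S6) gives $\mathbb E\log|P(g)|\ge\log|P_l|-3d$.

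Apply this one variable at a time. For a polynomial $P=\sum_\alpha P_\alpha z^\alpha$ of degree at most $d$ in $k$ variables, and independent standard Gaussians $g_j$, we obtain

$$\mathbb E\log|P(g_1,\dots,g_k)|\ge\log|P_\alpha|-3dk\qquad\text{for every }\alpha.\tag{S7}$$

**B. The upper bound in Theorem 1 ii).** Let $L\in\mathcal C(N,\delta)$ and $G=L(f)^*L(f)$, with $f$ standard Gaussian. By (2), $\mathbb EG\preceq I$.

Given $Q$ with $m$ orthonormal columns, let $U:\mathbb R^m\to\mathcal V$ be an isometry onto the range of $L(f_0)Q$. Put $\phi(f)=\det(U^*L(f)Q)$. Then

$$\det(Q^\top GQ)\ge\phi(f)^2,\qquad|\phi(f_0)|\ge\delta^m.\tag{S8}$$

Write $f=gf_0+f^\perp$, where $f^\perp\perp f_0$ is independent of the standard Gaussian $g$. As a polynomial in $g$, the function $\phi$ has degree $m$ and leading coefficient $\phi(f_0)$. Factoring it and using (S6) gives $\mathbb E\log|\phi(f)|\ge m\log(\delta/2)$.

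Lemma 1 therefore applies with $\rho=\delta^2/4$. Since $\sigma^2=\lambda_{\min}\big(\sum_jL(f_j)^*L(f_j)\big)$, the bound follows.

**C. The upper bound in Theorem 1 i).** Let $\Pi=\delta L(f_0)^+$, where $+$ denotes the pseudoinverse. Then $\|\Pi\|\le1$ and $\Pi L(f_0)=\delta I$. Write $f_j=-g_jf_0+f_j^\perp$, and set

$$T_j=\Pi L(f_j^\perp),\qquad z_j=\delta g_j.$$

The $N\times N$ matrices $T_j$ are independent of $z$, and $\mathbb E\|T_j\|_F^2\le N$ by (2). Let $a$ be a unit vector attaining $\sigma=\sigma(f_1,\dots,f_k)$, chosen measurably. Since $\Pi L(f_j)=T_j-z_jI$, we have $|(T_j-z_jI)a|\le\sigma$ for each $j$.

Draw a standard Gaussian $v\in\mathbb R^N$, independently of the inputs. There are $\binom{d+k}{k}>N$ row vectors $v^\top T_1^{\alpha_1}\cdots T_k^{\alpha_k}$ with $|\alpha|\le d$, so they are linearly dependent. Choose coefficients, measurably in $(v,T_1,\dots,T_k)$, such that

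$$\sum_{|\alpha|\le d}P_\alpha\,v^\top T_1^{\alpha_1}\cdots T_k^{\alpha_k}=0,\qquad\max_\alpha|P_\alpha|=1.\tag{S9}$$

Put $P(z)=\sum_\alpha P_\alpha z^\alpha$ and $\tau=\max_j\max(1,\|T_j\|,|z_j|)$. The following telescoping identity does not require the $T_j$ to commute:

$$T_{i_1}\cdots T_{i_m}a-z_{i_1}\cdots z_{i_m}a=\sum_{l=1}^mz_{i_{l+1}}\cdots z_{i_m}\,T_{i_1}\cdots T_{i_{l-1}}(T_{i_l}-z_{i_l}I)a.$$

For $m\le d$, its right side has norm at most $d\tau^{d-1}\sigma$. Applying (S9) to $a$ yields

$$|P(z)|\,|v^\top a|\le\binom{d+k}{k}\,d\,\tau^{d-1}|v|\,\sigma.\tag{S10}$$

We now take logarithms and expectations.

- The polynomial $P$ is independent of $z$, so (S7) gives $\mathbb E\log|P(z)|\ge d\log\delta-3dk$.
- The vector $a$ is independent of $v$, so $\mathbb E\log|v^\top a|\ge-\log2$.
- We have $\mathbb E|v|^2=N$ and $\mathbb E\tau^2\le1+k(N+1)$, which bound $\mathbb E\log|v|$ and $\mathbb E\log\tau$ from above.

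Thus (S10) gives $\mathbb E\log(1/\sigma)\le d\log(1/\delta)+C_{N,k}$.

**D. The extremal family.** Fix $m,\ell\ge1$. Let $H$ have an orthonormal basis $b_\alpha$, indexed by $\alpha\in\mathbb Z_{\ge0}^m$ with $|\alpha|<\ell$. Its dimension is $\binom{\ell+m-1}{m}$. Define

$$B_ib_\alpha=\sqrt{\alpha_i/|\alpha|}\;b_{\alpha-e_i},$$

with $B_ib_\alpha=0$ when $\alpha_i=0$. Then $\sum_iB_i^\top B_i=I-b_0b_0^\top$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^m$, put

$$T(x)=\delta x_0I+\frac12\sum_{i=1}^mx_iB_i.\tag{S11}$$

This map satisfies (2), since $\delta^2+1/4\le1$ and $T(e_0)=\delta I$.

For $w\in\mathbb R^m$, let

$$a_w=\sum_{|\alpha|<\ell}\sqrt{|\alpha|!/\alpha!}\;w^\alpha b_\alpha,$$

and let $t_w$ be its part of degree $\ell-1$. By the multinomial theorem, the part of degree $i$ has norm $|w|^i$. In particular, $|a_w|\ge1$ and $|t_w|=|w|^{\ell-1}$. Direct substitution gives $B_ia_w=w_i(a_w-t_w)$.

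Let $\nu=(\nu_0,\nu')$ be a unit vector with $\nu_0\ne0$, and take $w=2\delta\nu'/\nu_0$. If $x\perp\nu$, then $\frac12\langle x',w\rangle=-\delta x_0$. Therefore

$$T(x)a_w=\delta x_0t_w\quad\text{for all }x\perp\nu,\qquad|w|\le2\delta/|\nu_0|.\tag{S12}$$

One coefficient vector is thus nearly invisible to a whole hyperplane of inputs.

Now take $m\ge k$ and $\ell=d(N,m)$. Pad the example to dimension $N$ by setting $L(x)=T(x)\oplus x_0I$. Then $L\in\mathcal C(N,\delta)$, and $L$ is the recovery map of the matrix family defined by $A(c)x=L(x)c$.

Given Gaussian inputs $x^{(1)},\dots,x^{(k)}$, let $\nu$ be the normalized projection of $e_0$ onto their orthogonal complement. By (S12),

$$\sigma\le\delta\Big(\sum_j(x_0^{(j)})^2\Big)^{1/2}\Big(\frac{2\delta}{\nu_0}\Big)^{\ell-1}.$$

The complement is a uniformly random subspace of dimension $m+1-k$. Hence $\nu_0^2$ has the law of

$$\frac{g_1^2+\dots+g_{m+1-k}^2}{g_1^2+\dots+g_{m+1}^2}.$$

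By concavity of the logarithm and (S6), the expected logarithm of the numerator is at least $\log((m+1-k)/4)$. That of the denominator is at most $\log(m+1)$. Consequently,

$$\mathbb E\log\sigma\le\log(\delta\sqrt k)+(\ell-1)\log\Big(4\delta\sqrt{\frac{m+1}{m+1-k}}\Big).\tag{S13}$$

Taking $m=k$ proves the lower bound in ii), and with it the lower bound in i).

**E. The logarithmic threshold.** Suppose that $k\ge\eta\log N$ for some fixed $\eta>0$. The function $d(N,k)$ is nonincreasing in $k$. Applying (S1) with $\lceil\eta\log N\rceil$ experiments gives $d=O(\log N)$, so ii) bounds $\Delta$ by $O(\log N)$.

Conversely, (S13) with $m=2k-1$ gives

$$\Delta(N,k,\delta)\ge d(N,2k-1)\log\frac1{6\delta}-\frac12\log k.$$

If $\eta_N=(2k-1)/\log N$ tends to zero along a subsequence, then (S1) gives

$$\frac{d(N,2k-1)}{\log N}\ge\eta_N\big(e^{1/\eta_N-1}-1\big)\longrightarrow\infty.$$

Since $\delta<1/6$, we have $\Delta/\log N\to\infty$ along that subsequence. This completes the proof of Theorem 1. $\blacksquare$

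## 3. Analytic systems

Put $J=[\pi/3,2\pi/3]$, with normalized Lebesgue measure.

**A. An estimate in one variable.** Let $\phi$ be holomorphic on the strip $|\operatorname{Im}\zeta|<\tau$, with $|\phi|\le1$ and $|\phi(0)|\ge e^{-\Lambda}$. We need the following form of Cartan's estimate:

$$\big\|\log|\phi|\big\|_{L^s(J)}\le C_\tau s\Lambda\qquad(s\ge1).\tag{S14}$$

The map $x=\tanh(\pi\zeta/4\tau)$ sends the strip onto the unit disk. It sends $J$ into an interval $[0,\beta]$ with $\beta<1$, and its derivative on $J$ is bounded above and below in terms of $\tau$. In the new variable, Blaschke factorization gives

$$-\log|\phi(x)|=u(x)+\sum_n\log\Big|\frac{1-\bar z_nx}{x-z_n}\Big|,\qquad u(0)+\sum_n\log\frac1{|z_n|}\le\Lambda,$$

where $u\ge0$ is harmonic. Harnack's inequality gives $u\le C_\tau u(0)$ on $[0,\beta]$.

If $|z_n|\ge(1+\beta)/2$, the $n$th term equals

$$\frac12\log\Big(1+\frac{(1-x^2)(1-|z_n|^2)}{|x-z_n|^2}\Big)\le C_\tau\log\frac1{|z_n|}.$$

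Otherwise, the term is at most $\log(2/|x-z_n|)$, whose $L^s$ norm is $O(s)$, while $\log(1/|z_n|)\ge\log(2/(1+\beta))$. In both cases its norm is at most $C_\tau s\log(1/|z_n|)$. Minkowski's inequality proves (S14).

**B. Proof of Theorem 2.** Let $X,Y$ be independent with law $\gamma$, and write $X_t=X\cos t+Y\sin t$. Borell's reverse hypercontractive inequality [14], in its two-function form [15] with both exponents equal to $1/2$, states that

$$\mathbb E[u(X)v(X_t)]\ge\Big(\int\sqrt u\,d\gamma\Big)^2\Big(\int\sqrt v\,d\gamma\Big)^2\tag{S15}$$

for nonnegative Borel functions $u,v$ and $|\cos t|\le1/2$. Negative correlations are covered by the symmetry of $\gamma$. To pass from finite dimensions to $\mathcal F$, expand $X$ in independent Gaussian coordinates and condition on finitely many of them. Martingale convergence handles bounded $u,v$, and monotone convergence handles the rest.

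Fix $Q$ with $m$ orthonormal columns. Let $S=\{f\in K:\sigma(f)\ge\delta\}$, and define

$$h(f)=-\tfrac12\log\det\big(Q^\top L(f)^*L(f)Q\big)\in[0,\infty]\quad\text{for }f\in K,$$

with $h=0$ outside $K$. We claim that, whenever $X\in S$,

$$\|h(X_t)\|_{L^s(J)}\le Cs\,m\log(1/\delta),\tag{S16}$$

where the norm is taken in $t$ and $C$ depends only on $R/r$.

There is nothing to prove unless $X_{t_0}\in K$ for some $t_0\in J$. In that case,

$$Y=\frac{X_{t_0}-X\cos t_0}{\sin t_0}\in\sqrt3\,K,$$

so $X_t\in2K$ for all real $t$. Moreover,

$$X_{t+i\eta}=X_t\cosh\eta+iX_{t+\pi/2}\sinh\eta.$$

This point lies in $\Omega$ when $|\eta|<\tau:=\operatorname{arsinh}(r/2R)$.

Let $U$ be an isometry onto the range of $L(X)Q$, and put $\phi(\zeta)=\det(U^*L(X_\zeta)Q)$. Then $|\phi|\le1$ on the strip. As in (S8), $|\phi(0)|\ge\delta^m$ and $h(X_t)\le-\log|\phi(t)|$. Thus (S14) proves (S16).

For $s\ge2$, apply (S15) to $u=\mathbf 1_S$ and $v=h^s$, and average over $t\in J$. Jensen's inequality and (S16) give

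$$p^2\Big(\int h\,d\gamma\Big)^s\le p^2\Big(\int h^{s/2}\,d\gamma\Big)^2\le\big(Cs\,m\log(1/\delta)\big)^s.$$

Choose $s=2\log(e/p)$, so that $p^{-2/s}\le e$. Then

$$\int h\,d\gamma\le2eC\log(e/p)\,m\log(1/\delta).$$

Conditioning on $K$ at most doubles this bound. Also, $L(f)^*L(f)\preceq I$ on $K$. Lemma 1 therefore applies with $\rho=\delta^{8eC\log(e/p)}$. Since $d+1\le2d$, the stated inequality follows.

For sharpness, use the map of Section 2D with $m=k$ and $\delta=1/8$. Let $\gamma$ be standard Gaussian, let $K$ be the ball of radius $R=\sqrt{2(k+1)}$, and let $r=1$. By (2), $\|L(z)\|\le|z|$ for complex $z$. Hence $L/(2R+2)$ satisfies the hypotheses with parameters independent of $N$, with a fixed neighborhood of $e_0$ as the set of good inputs.

The event $\nu_0\ge1/2$ has a positive probability depending only on $k$. On this event, (S12) gives $\sigma\le C_k2^{-d}$, and we always have $\sigma\le\sqrt k$. Therefore $\mathbb E\log(1/\sigma)\ge c_kd-C_k'$. $\blacksquare$

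**C. Scope of the hypotheses.** Suppose that $\gamma$ is nondegenerate and that some input identifies the analytic system. For small $\delta$, the open set $\{\sigma>\delta\}$ then has positive measure. By tightness, there is a compact symmetric convex $K$ with $\gamma(K)\ge1/2$ that meets this set in positive measure. A real-analytic map extends holomorphically to a complex neighborhood of its domain [17], and the extension is bounded near the compact set $2K$. Theorem 2 thus applies to every such system after rescaling $L$.

## 4. Adaptive experiments

**A. The system.** Take $H$ and $T$ from Section 2D with $m=k$. The coefficient vector is

$$c=\sum_\alpha b_\alpha\otimes c_\alpha\in H\otimes\mathbb R^{n\times n},$$

and $T(x)$ acts on the first factor. The system is

$$c_0f=x,\qquad T(x)c=y.$$

It has the form (1), with $\mathcal D_0=(x,y)$, and has a unique solution for every $c$ and $f$. Let $\Theta$ consist of the $c$ with $|c|\le10\sqrt N$ whose block $c_0=W$ is orthogonal.

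For $c\in\Theta$, the recovery map is $L(f)a=(a_0f,\,T(Wf)a)$. It is linear in $f$ and satisfies $\sum_i\|L(e_i)a\|^2\le2|a|^2$. The input $W^\top e_0$ produces $y=\delta c$ and has $\sigma\ge\delta$. This proves i).

To compare $\ell$ with $d(N,k)$, note that

$$\binom{2\ell+k-1}{k}\Big/\binom{\ell+k-1}{k}=\prod_{i=0}^{k-1}\frac{2\ell+i}{\ell+i}\ge\prod_{i=0}^{k-1}\frac{2+i}{1+i}=n.$$

Using this twice gives $\binom{4\ell+k-1}{k}\ge N$, so $d(N,k)\le4\ell$.

**B. A reference experiment.** Draw $W$ from Haar measure on $O(n)$. Independently, let $c'$ have zero block at $\alpha=0$ and independent standard Gaussian entries elsewhere. Put $c=b_0\otimes W+c'$. Since $\mathbb E|c|^2\le N$, we have $\mathbb P(c\notin\Theta)\le0.01$.

It suffices to show that every deterministic procedure has failure probability at least $0.15$ under this prior. Averaging then gives the same bound for randomized procedures, so some $c\in\Theta$ has failure probability at least $0.14>1/8$.

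Fix a deterministic procedure. For $s\in\{-1,0,1\}$, let $\mathbb P_s$ be the law of $(W,y^{(1)},\dots,y^{(k)})$ when its inputs $f_j$ receive the responses

$$x^{(j)}=Wf_j,\qquad y^{(j)}=T(x^{(j)})(s\,b_0\otimes W+c')+\varepsilon\xi_j.$$

Here the $\xi_j$ are independent standard Gaussian vectors. The true experiment is $\mathbb P_1$. Let $E=\{|\hat c_0-W|\ge1\}$, which is contained in the failure event.

Use Gram–Schmidt, with a fixed rule for dependent vectors, to construct an orthonormal basis $q_1,\dots,q_n$. For $j\le k$, we require that $q_j$ depend only on $f_1,\dots,f_j$ and that $f_j\in\operatorname{span}(q_1,\dots,q_j)$. The last vector $q_n$ is a fixed function of the others. Then $\nu=Wq_n$ is orthogonal to every $x^{(j)}$.

Under $\mathbb P_0$, condition on $c'$ and the noise. Each $y^{(j)}$ is then a function of $x^{(j)}$, so $q_j$ is determined by $Wq_1,\dots,Wq_{j-1}$. By Haar invariance and induction, $Wq_j$ is conditionally uniform on the unit sphere orthogonal to those vectors. This has two consequences.

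First, $Wq_1,\dots,Wq_k$ determine $\hat c$ but leave two equally likely signs for $\nu$. The two corresponding matrices $W$ are at Frobenius distance $2$. Hence $\mathbb P_0(E)\ge1/2$.

Second, $\nu$ is uniform on the unit sphere, so $\mathbb P_0(|\nu_0|\le t)\le t\sqrt n$. Indeed, for $n\ge3$ the density of $\nu_0$ is at most $\sqrt{n/2\pi}$, and for $n=2$ the probability is $\frac2\pi\arcsin t$. With $E'=\{|\nu_0|\ge1/(10\sqrt n)\}$, we obtain

$$\mathbb P_0(E\cap E')\ge0.4.\tag{S17}$$

**C. Change of measure.** Fix a value of $(W,y)$, where $y=(y^{(j)})_j$. It determines all the $f_j$ and $x^{(j)}$. Define

$$\mu=\big(T(x^{(j)})(b_0\otimes W)\big)_j,\qquad A(c',\xi)=\big(T(x^{(j)})c'+\varepsilon\xi_j\big)_j,\qquad\Sigma=AA^\top\succ0.$$

Given $W$ and $c'$, the density of $y$ is a product of Gaussian noise densities, because $x^{(j)}$ depends only on earlier observations. Integrate this product over $c'$ with $(W,y)$ held fixed. It follows that the density $\pi_s(W,y)$ of $\mathbb P_s$, relative to Haar times Lebesgue measure, is the $\mathcal N(s\mu,\Sigma)$ density evaluated at $y$. Although $\mu$ and $\Sigma$ depend on $(W,y)$, we therefore have the pointwise identity

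$$\pi_0^2=\pi_1\pi_{-1}\exp(\mu^\top\Sigma^{-1}\mu),\qquad\mu^\top\Sigma^{-1}\mu=\min\{|h|^2:Ah=\mu\}.\tag{S18}$$

On $E'$, take $w=2\delta\nu'/\nu_0$. By (S12), a solution of $Ah=\mu$ is

$$h=\Big((b_0-a_w)\otimes W,\ \big(\varepsilon^{-1}\delta x_0^{(j)}\,t_w\otimes W\big)_j\Big).$$

Its first component has zero block at $\alpha=0$, as required. We have $|W|^2=n$, $|x_0^{(j)}|\le1$, and $|w|\le20\delta\sqrt n\le1/(5\sqrt n)$. The assumption on $\varepsilon$ then gives

$$|h|^2\le\frac{n|w|^2}{1-|w|^2}+\frac{nk\delta^2|w|^{2\ell-2}}{\varepsilon^2}\le0.041+10^{-4}<0.05.$$

By (S17), (S18), and the Cauchy–Schwarz inequality,

$$0.4\le e^{0.025}\int_E\sqrt{\pi_1\pi_{-1}}\le e^{0.025}\sqrt{\mathbb P_1(E)}.$$

Thus $\mathbb P_1(E)\ge0.16e^{-0.05}>0.15$, which proves Theorem 3. $\blacksquare$

**D. Comparison with random inputs.** Divide $k$ standard Gaussian inputs by their largest norm. They then lie in the unit ball, and the expected loss increases by at most $\frac12\log(kn)$. Since $d(N,k)\le4\ell$, $N\le n^{\ell+1}$, and $\delta\le1/(100n)$, Theorem 1 ii) gives

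$$\mathbb E\log\frac{\sqrt{2k}}{\sigma}\le C\ell\log\frac1\delta$$

for an absolute constant $C$. The variable on the left is nonnegative, so Markov's inequality gives $\sigma\ge\delta^{20C\ell}$ with probability at least $0.95$.

Given the inputs, the mean squared error of least squares is at most $N\varepsilon^2/\sigma^2$. For a sufficiently large absolute constant $C'$ and $\varepsilon\le\delta^{C'\ell}$, the error is therefore below $1$ with probability at least $0.9$, for every $c^*\in\Theta$.

## 5. Causal filters

We prove Proposition 1. Each $L(e_\beta)$ is a truncated shift, so $L/\sqrt N\in\mathcal C(N,N^{-1/2})$. The bound on $\mathbb E\log(1/\sigma)$ follows from Theorem 1 ii) and (S1).

For the other direction, put $F_j(w)=\sum_\beta f_{j,\beta}w^\beta$. Almost surely, these series converge absolutely on $(-1,1)^k$. We first show that they almost surely have a common zero there.

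With positive probability,

$$\sum_\beta|f_{j,\beta}-\mathbf 1_{\beta=e_j}|\,2^{-|\beta|}\le\tfrac12\qquad\text{for every }j.$$

Indeed, a distant tail is small with high probability, and the finitely many remaining coefficients are independent of it and have full support. On this event, $w\mapsto w-(F_1(w),\dots,F_k(w))$ maps $[-\frac12,\frac12]^k$ into itself. Brouwer's theorem gives a common zero.

Next, we pass to stationary fields, as is customary for random polynomials [18]. The independent Gaussian fields

$$Z_j(s)=F_j(\tanh s_1,\dots,\tanh s_k)\prod_i\operatorname{sech}s_i,\qquad s\in\mathbb R^k,$$

have covariance $\prod_i\operatorname{sech}(s_i-s_i')$. This covariance tends to zero at infinity, so $(Z_1,\dots,Z_k)$ is mixing, and hence ergodic, under translations. Having a common zero is a translation-invariant event of positive probability. It therefore has probability one.

Fix a common zero $w$, and choose $0<t<1$ with $\max_i|w_i|\le t^2$. Put $\omega=(n-1,\dots,n-1)$ and $a_\beta=w^{\omega-\beta}$, so that $|a|\ge1$. Since $F_j(w)=0$,

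$$(L(f_j)a)_\alpha=\sum_{\beta\le\alpha}f_{j,\beta}w^{\omega-\alpha+\beta}=-\sum_{\beta\not\le\alpha}f_{j,\beta}w^{\omega-\alpha+\beta}.$$

Every monomial in the last sum has degree at least $n$. Its modulus is therefore at most $t^nt^{|\omega-\alpha|}t^{|\beta|}$. Summing squares over $\alpha$ gives

$$|L(f_j)a|\le t^n(1-t^2)^{-k/2}\sum_\beta|f_{j,\beta}|\,t^{|\beta|}.$$

The last series is finite and does not depend on $n$. Hence $\sigma\le Ct^n=C\exp(-cN^{1/k})$. $\blacksquare$
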